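\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tildeO}{\tilde{\mathcal{O}}}
\newcommand{\that}{\hat{\theta}}
\newcommand{\tstar}{\theta^{*}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\Zoom}{\texttt{ZoomSIB-UCB}}

\title{A Short Proof of Optimal Regret for Single Index Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{single-index bandit}, the mean reward of an arm is an unknown Lipschitz function of an unknown linear form of its features. Dey, Bhore and Ghosh showed that their algorithm \Zoom{} has regret $\tildeO(d^2T^{2/3})$ with high probability, and that the exponent $2/3$ is optimal. Their upper bound takes eight lemmas, one of which imports an earlier estimation theorem.

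We give a short, self-contained proof for the same algorithm. Its tools are integration by parts and Markov's inequality. One scalar inequality replaces the bias and variance analysis of the truncated estimator. A direct comparison of two arms in the same bin replaces both the normalization lemma and the reduction to a sleeping bandit. The resulting bound holds for every exploration length, and a shorter exploration phase gives $\tildeO((dT)^{2/3})$. We also prove the matching lower bound in half a page.
\end{abstract}

\section{Introduction}

A single index model describes a response $y$ by $\E[y\mid x]=f(x^\top\tstar)$, with both the vector $\tstar\in\R^d$ and the link $f$ unknown. It has long been known that the direction of $\tstar$ can be found without fitting $f$, by correlating $y$ with the score function of the covariates \cite{brillinger,stoker}.

Kang et al.\ \cite{kang} brought this idea to bandits. For monotone links they obtained regret $\tildeO(\sqrt T)$ over $T$ rounds, and for general links under Gaussian contexts they obtained $\tildeO(T^{3/4})$. Dey, Bhore and Ghosh \cite{dey} then settled the exponent for general links. Their algorithm \Zoom{} estimates the direction, cuts the projected line into bins, and runs the upper confidence bound rule (UCB) on the bins. They prove an upper bound of $\tildeO(d^2T^{2/3})$ and a lower bound of $\Omega(T^{2/3})$.

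The closest later work is by Liu, Kang and Lee \cite{liu}, who extend this approach to low-rank parameters and finite-variance noise. Their algorithm adds paired observations, spectral thresholding, a projection and median-of-means indices. Its guarantee is stated in expectation, for a fixed number of arms and contexts of bounded support, so it does not contain the theorem of \cite{dey}. We know of no proof of that theorem other than the original, which leads to our question:
\begin{center}
\textit{How much of the analysis does the $T^{2/3}$ bound really need?}
\end{center}
We show that the estimator needs no separate bias bound, that its normalized version need not be shown to approach $\tstar$, and that the bins need not be given mean rewards.

\subsection{Summary of contributions}

\emph{Upper Bound:} Theorem~\ref{thm:main} proves the main regret bound of \cite{dey}, with the same algorithm, truncation threshold and confidence radii. The proof, in Appendices~\ref{app:lemmas} and~\ref{app:main}, invokes no estimation or bandit theorem. It allows any exploration length and a signal of either sign.

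\emph{Lower Bound:} Theorem~\ref{thm:lower} recovers the minimax lower bound of \cite{dey}. It holds for every $T\ge2$, with a signal that does not decay with $T$.

\subsubsection{Novelty and Technical Challenges}

The outline (estimate, bin, be optimistic) is imposed by the algorithm and belongs to \cite{dey}. We remove three parts of its analysis.

\emph{The imported estimation theorem.} The original proof relies on \cite[Theorem~3.1]{kang}, which bounds the truncation bias and then applies Bernstein's inequality to i.i.d.\ samples. We bound the exponential moment of a \emph{truncated} term by the first two moments of the \emph{untruncated} term, using \eqref{eq:clip} below. No bias appears, and independent noise is not needed. This device is due to Catoni \cite{catoni}; see \cite{wang} for its martingale form. The observation here is that it applies to the hard truncation already present in \Zoom{}, so that one Chernoff bound serves both phases.

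\emph{Recovery of $\tstar$.} The original proof shows that the normalized estimate is close to $\tstar$. This requires a lower bound on the normalizing factor and a condition on the sample size. We only show that two arms in one bin have nearly the same true index. That follows from an \emph{upper} bound on the normalizing factor, which is the triangle inequality. Working up to an unknown scale is also a feature of \cite{liu}.

\emph{The auxiliary bandit.} The original proof assigns a mean to each bin centre, splits the regret into three terms, and analyses a sleeping bandit with biased rewards. We compare the UCB index of each offered arm with the mean reward of that same arm. The usual optimism argument \cite{auerucb} then bounds the true regret directly.

For the lower bound we use the classical single-bump argument \cite{auerexp,kleinberg,slivkins} on top of a ramp, as in \cite{dey}. Linearity of expectation and Pinsker's inequality replace their universal availability event and their case analysis. None of our tools is new; the contribution is the shorter argument.

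\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The map $\varphi_\tau(w)=\max\{-\tau,\min\{w,\tau\}\}$ truncates at level $\tau$ and acts coordinatewise on vectors. The symbol $\calO$ hides the model constants $\sigma,\kappa,M,L_f,L_{f'},c_0$ introduced below, and $\tildeO$ also hides powers of $\log(dTK/\delta)$.

\section{Setup and Preliminaries}

Fix a horizon $T\ge2$ and a failure probability $\delta\in(0,1)$. In round $t$ the learner is offered $K$ arms $x_{t,1},\dots,x_{t,K}\in\R^d$. They are i.i.d.\ with a known law $\mathcal D$ and independent of the past. The learner plays one of them, $x_t$, and receives
\[
y_t=F(x_t)+\eta_t,\qquad F(x):=f(x^\top\tstar),\qquad \|\tstar\|_1=1 .
\]
Let $\mathcal H_t$ be the $\sigma$-field of all arms, choices and rewards through round $t$. Let $\mathcal F_{t-1}$ be $\mathcal H_{t-1}$ enlarged by the arms and the choice of round $t$. Throughout, $X\sim\mathcal D$ and $Z=X^\top\tstar$.

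\begin{assumption}[Noise]\label{asm:noise}
For some $\sigma>0$ and all $t$ and $\lambda\in\R$, $\E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$.
\end{assumption}

In particular, $\eta_t$ has conditional mean zero and conditional variance at most $\sigma^2$.

\emph{Cumulative Regret:} The quantity to be bounded is $R_T=\sum_{t=1}^T\big(\max_{a}F(x_{t,a})-F(x_t)\big)$.

\subsection{Stein's Identity}

We take $\mathcal D$ to have a positive, continuously differentiable density $p$, with score $S=-\nabla p/p$. The two lemmas of this section are standard and are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Stein's Identity \cite{stein,stoker}]\label{lem:stein}
Suppose $\E\|S(X)\|_1<\infty$. If $g:\R\to\R$ is bounded and locally Lipschitz with $\E|g'(Z)|<\infty$, then $\E[g(Z)S(X)]=\E[g'(Z)]\,\tstar$.
\end{lemma}

\subsection{Truncation and Concentration}

All that we use about truncation is
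\begin{equation}\label{eq:clip}
e^{\varphi_1(w)}\le 1+w+w^2\qquad\text{for every } w\in\R .
\end{equation}
For $|w|\le1$ this follows from the exponential series, since $\sum_{k\ge2}1/k!<1$. For $w>1$ the right side exceeds $3$, and for $w<-1$ it exceeds $1$.

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
Let $\xi_1,\dots,\xi_k$ be adapted to a filtration $(\mathcal G_t)$, with $\E[e^{\xi_t}\mid\mathcal G_{t-1}]\le e^c$ for a constant $c\ge0$. Let $I\subseteq[k]$ be a random set with $|I|\le n$ and $\{t\in I\}\in\mathcal G_{t-1}$ for all $t$. Then $\Prob\big(\sum_{t\in I}\xi_t>nc+u\big)\le e^{-u}$ for every $u>0$.
\end{lemma}

\section{Algorithm}

Algorithm~\ref{alg:zoom} restates \Zoom{}, with the exploration length $T_0$ left as an input. Its other parameters are those of \cite{dey}:
\begin{gather*}
W=4\kappa\sqrt{\log(TK/\delta)},\qquad \Delta=T^{-1/3},\qquad N=\lceil 2W/\Delta\rceil,\qquad \ell=\log(2NT/\delta),\\
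v=(\sigma^2+L_f^2)M,\qquad \ell_0=\log(2d/\delta),\qquad \tau=\sqrt{3vT_0/\ell_0}.
\end{gather*}
The constants $\kappa$, $M$ and $L_f$ come from the assumptions in Section~\ref{sec:assumptions}. If $T_0\ge T$, the run ends in Phase~1.

\begin{algorithm}[ht]
\caption{\Zoom{} (Dey, Bhore and Ghosh \cite{dey})}\label{alg:zoom}
\begin{algorithmic}[1]
\STATE \textbf{Phase 1.} In rounds $t\le T_0$, play a uniformly random arm.
\STATE Set $\that=\frac1{T_0}\sum_{t\le T_0}\varphi_\tau(y_tS(x_t))$ and $\that_0=\that/\|\that\|_1$ (with $\that_0=0$ if $\that=0$).
\STATE Cut $[-W,W]$ into $N$ intervals, called bins, of length at most $\Delta$. An arm $x$ belongs to the bin containing $x^\top\that_0$, if there is one.
\STATE \textbf{Phase 2.}
\FOR{$t=T_0+1,\dots,T$}
\STATE Give each offered arm $x$ that belongs to a bin the index $U_t(x)=\bar y+\sigma\sqrt{2\ell/n}$. Here $n$ is the number of earlier Phase~2 plays in that bin and $\bar y$ is their average reward. If $n=0$, set $U_t(x)=+\infty$.
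\STATE Play an arm of largest index. If no arm belongs to a bin, play at random.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Assumptions}\label{sec:assumptions}

We keep the assumptions of \cite{dey}.

\begin{assumption}[Score Moment]\label{asm:score}
$\E[S_i(X)^2]\le M$ for every $i\in[d]$.
\end{assumption}

\begin{assumption}[Contexts and Link]\label{asm:link}
$\E[e^{\lambda X_i}]\le e^{\lambda^2\kappa^2/2}$ for every $i\in[d]$ and $\lambda\in\R$. The link $f$ is continuously differentiable, with $|f|\le L_f$ and $|f'|\le L_{f'}$ on $[-W,W]$.
\end{assumption}

The signal in \cite{dey} is $\mu^*=\E[f'(Z)]$, which is assumed to exist. If $|f|\le L_f$ on all of $\R$, put $g=f$. Otherwise put $g=f\circ\varphi_W$. In both cases $g=f$ on $[-W,W]$, $|g|\le L_f$ everywhere, and Lemma~\ref{lem:stein} applies to $g$. Define
\[
\mu=\E[g'(Z)].
\]
In the first case $\mu=\mu^*$. Remark~\ref{rem:tails} treats the second.

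\begin{theorem}[Main Regret Bound]\label{thm:main}
Under Assumptions~\ref{asm:noise}--\ref{asm:link}, \Zoom{} has the following guarantees.

\smallskip\noindent
\textup{(a)} Let $\mu\ne0$, $d\le T$ and $1\le T_0\le T$, and put $\epsilon=6d\sqrt{v\ell_0/T_0}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T\le 2L_f(T_0+N)+7\sigma\sqrt{NT\ell}+2T\omega,
\qquad\text{where}\quad
\omega=L_{f'}\Big(\Delta+\frac{(\Delta+2W)\,\epsilon}{|\mu|}\Big).
\end{equation}

\noindent
\textup{(b)} Let $d$ be arbitrary and $|\mu|\ge\mu_0=c_0/\polylog(dT/\delta)$, with $c_0>0$ constant. Take $T_0=\lceil d^2T^{2/3}\Lambda\rceil$ for any polylogarithmic factor $\Lambda\ge\max\{1,\,36v\ell_0(1+2W)^2/\mu_0^2\}$. With probability at least $1-\delta$,
\[
R_T\le\calO\Big(d^2T^{2/3}\polylog\frac{dTK}{\delta}\Big)+4\sigma\sqrt{NT\log\frac{2NT}{\delta}}+4L_{f'}T^{2/3}=\tildeO(d^2T^{2/3}).
\]
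\end{theorem}

\begin{remark}[Relation to \cite{dey}]
Part (b) is their main regret bound. They do not display $K$ inside the polylogarithm, but the exploration length in their proof is proportional to $\log(4dTK/\delta)$, so this dependence is present there too. The two forms coincide when $K$ is polynomial in $dT/\delta$.
\end{remark}

\begin{remark}[Links bounded only on the window]\label{rem:tails}
The estimation lemma of \cite{dey} is taken from a setting where $|f(Z)|\le L_f$ always holds. Passing to $g$ extends the argument to links bounded only on $[-W,W]$. For these, Cauchy--Schwarz and the tail bound \eqref{eq:tail} give
\[
|\mu-\mu^*|\le\E\big[|f'(Z)|\,\mathbf 1\{|Z|>W\}\big]\le T^{-4}\sqrt{2\,\E[f'(Z)^2]} .
\]
The middle term tends to zero as $T\to\infty$ for every fixed instance in which $\mu^*$ exists. Hence for large $T$, which \cite{dey} also assume, their condition on $\mu^*$ implies ours with $c_0$ halved. The tails cannot be ignored altogether: changing $f$ outside the window can give $\mu^*$ any value, while with high probability no observation changes.
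\end{remark}

Substituting a shorter exploration length into \eqref{eq:main} gives the following.

\begin{corollary}[Dependence on $d$]
Let $\mu\neq0$, $d\le\sqrt T$ and $T_0=\lceil(dT)^{2/3}\rceil$. With probability at least $1-\delta$, $R_T=\tildeO\big((1+1/|\mu|)\,(dT)^{2/3}\big)$.
\end{corollary}

This tuning needs no lower bound on the signal. The same balance appears for other algorithms, in \cite{kang} for monotone links and in \cite{liu} for bounded contexts.

\subsection{Proof Sketch}

With high probability all arms lie in the cube $[-W,W]^d$, and Lemma~\ref{lem:chernoff} controls both $\|\that-\mu\tstar\|_1$ and the average noise in each bin. The rest is deterministic. Two arms in one bin have mean rewards within $\omega$ of each other. So the index of an offered arm is at least its mean reward minus $\omega$, and at most its mean reward plus $\omega$ plus a confidence width. Playing the largest index therefore loses at most $2\omega$ plus one width, and the widths sum to $\calO(\sqrt{NT\ell})$. Appendix~\ref{app:main} gives the full proof.

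\section{Minimax Lower Bound}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $T\ge2$ and $K\ge12\lceil T^{1/3}\rceil$. Take $d=1$, $\tstar=1$, $\mathcal D=\mathcal N(0,1)$ and independent $\mathcal N(0,1)$ noise. For every policy there is a continuously differentiable link with $|f|\le1$ and $|f'|\le1$ on $\R$ and $\mu^*\ge1/\sqrt{8\pi}$ for which
\[
\E[R_T]\ge T^{2/3}/128 .
\]
\end{theorem}

\begin{remark}
This contains the lower bound of \cite{dey}, which has $K=\lceil4\lceil T^{1/3}\rceil\log T/p(1)\rceil$, a signal floor of order $1/\log T$, and large $T$. Liu et al.\ \cite{liu} prove a lower bound for fixed $K\ge3$ and bounded contexts, which we do not recover.
\end{remark}

\subsection{Proof Sketch}

Start from a link that is flat on $[0,1]$, and cut $[0,1]$ into about $T^{1/3}$ intervals. Add a bump of height about $T^{-1/3}$ on the interval that the policy visits least. The bump is too small to change the policy's behaviour much, yet an arm on it is offered in most rounds. Appendix~\ref{app:lower} gives the full proof.

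\section{Conclusion and Open Problems}

The optimal regret of \Zoom{} follows from Stein's identity, one Chernoff bound and a comparison of arms that share a bin. Our argument still needs a known context density and a nonzero signal. It also leaves open the optimal dependence on $d$, since the lower bound is one-dimensional.

\appendix

\section{Other Related Work}

\subsection{Single Index Models and Bandits}
Truncated score estimators were studied offline in \cite{yang}. The estimator of \cite{liu} uses a matrix version of Catoni's logarithmic influence function in place of truncation. Bandits with one shared context and a separate reward function for each arm form a different model, treated in \cite{ma,arya} for one index and in \cite{multi} for several.

\subsection{Lipschitz and Sleeping Bandits}
Uniform discretization and the rate $T^{2/3}$ for Lipschitz rewards on an interval are in \cite{kleinberg}; see \cite{slivkins} for an exposition. UCB restricted to the currently available arms is analysed in \cite{sleeping}. The optimism step below is the standard one from this literature.

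\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
The function $q(x)=g(x^\top\tstar)p(x)$ is locally Lipschitz, and almost everywhere
\[
\partial_iq(x)=\big(\theta_i^*g'(x^\top\tstar)-g(x^\top\tstar)S_i(x)\big)\,p(x).
\]
Both $q$ and $\partial_iq$ are integrable on $\R^d$, hence on almost every line parallel to the $i$th axis. On such a line $q$ tends to zero at both ends. So $\int\partial_iq=0$, which is the $i$th coordinate of the identity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
Each factor of $\prod_{t\le k}\exp\big(\mathbf 1\{t\in I\}(\xi_t-c)\big)$ has conditional mean at most $1$, so the product has mean at most $1$. On the event in question the product exceeds $e^u$. Apply Markov's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove (a) in Sections~\ref{app:events} and~\ref{app:regret}, and substitute the parameters of (b) in Section~\ref{app:tuning}.

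\subsection{High-Probability Events}\label{app:events}

\textbf{Arms.} The sub-Gaussian tail bound gives $\Prob(|X_i|>W)\le2e^{-W^2/(2\kappa^2)}=2(\delta/(TK))^8$. There are $dTK\le T^2K$ coordinates in all. So, except with probability $2\delta/T^6\le\delta/32$,
\begin{equation}\label{eq:cube}
\|x_{t,a}\|_\infty\le W\qquad\text{for all }t,a .
\end{equation}

\noindent\textbf{Estimator.} Fix $i\in[d]$ and a sign $s\in\{\pm1\}$. For $t\le T_0$ put
\[
w_t=s\big(g(x_t^\top\tstar)+\eta_t\big)S_i(x_t)/\tau,\qquad b=s\mu\theta_i^*/\tau .
\]
Given $\mathcal H_{t-1}$, the arm $x_t$ has law $\mathcal D$. By Lemma~\ref{lem:stein} and Assumptions~\ref{asm:noise} and~\ref{asm:score}, $w_t$ has conditional mean $b$ and conditional second moment at most $v/\tau^2$. By \eqref{eq:clip},
\[
\E\big[e^{\varphi_1(w_t)-b}\mid\mathcal H_{t-1}\big]\le e^{-b}\big(1+b+v/\tau^2\big)\le e^{v/\tau^2}.
\]
Lemma~\ref{lem:chernoff} with $I=[T_0]$ and $u=3\ell_0$ shows that, except with probability $(\delta/(2d))^3$,
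\[
\frac{\tau}{T_0}\sum_{t\le T_0}\big(\varphi_1(w_t)-b\big)\le\frac v\tau+\frac{3\tau\ell_0}{T_0}=\frac{10}{\sqrt3}\sqrt{\frac{v\ell_0}{T_0}}\le\frac\epsilon d .
\]
Under \eqref{eq:cube} we have $g(x_t^\top\tstar)=F(x_t)$, so the left side equals $s(\that_i-\mu\theta_i^*)$. Taking all $2d$ pairs $(i,s)$ adds at most $\delta/4$ to the failure probability and gives
\begin{equation}\label{eq:est}
\|\that-\mu\tstar\|_1\le\epsilon .
\end{equation}

\noindent\textbf{Noise.} Fix a bin and $n\in[T]$. Let $I$ be the first $n$ Phase~2 rounds in which that bin is played, or all of them if there are fewer. Apply Lemma~\ref{lem:chernoff} to $(\mathcal F_t)$ with $\xi_t=\pm\sqrt{2u/n}\,\eta_t/\sigma$ and $c=u/n$. For each sign it gives $\pm\frac1n\sum_{t\in I}\eta_t\le\sigma\sqrt{2u/n}$, except with probability $e^{-u}$. Take $u=\ell$ for the minus sign and $u=2\ell$ for the plus sign. Then, except with probability $NT(e^{-\ell}+e^{-2\ell})\le5\delta/8$,
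\begin{equation}\label{eq:noise}
-\sigma\sqrt{2\ell/n}\le\frac1n\sum_{t\in I}\eta_t\le2\sigma\sqrt{\ell/n}\qquad\text{for all bins and all }n\in[T].
\end{equation}

The three failure probabilities sum to less than $\delta$. From now on assume \eqref{eq:cube}--\eqref{eq:noise}.

\subsection{The Regret Bound}\label{app:regret}

By \eqref{eq:cube}, every offered arm has $|x^\top\tstar|\le W$ and $|x^\top\that_0|\le W$, so it belongs to a bin. If $x$ and $x'$ share a bin, then $|(x-x')^\top\that|\le\Delta\|\that\|_1\le\Delta(|\mu|+\epsilon)$ by \eqref{eq:est}. Therefore
\[
|\mu|\,|(x-x')^\top\tstar|\le|(x-x')^\top\that|+\|x-x'\|_\infty\,\epsilon\le\Delta|\mu|+(\Delta+2W)\epsilon ,
\]
and the Lipschitz bound gives $|F(x)-F(x')|\le\omega$.

Let $x$ be offered in round $t>T_0$, and suppose its bin has had $n\ge1$ earlier plays. Each of those plays had mean reward within $\omega$ of $F(x)$. By \eqref{eq:noise},
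\[
F(x)-\omega\le U_t(x)\le F(x)+\omega+(2+\sqrt2)\,\sigma\sqrt{\ell/n}.
\]
The left inequality also holds for $n=0$. Let $n_t$ be the number of earlier plays in the bin of $x_t$. Since $x_t$ has the largest index, whenever $n_t\ge1$ we have
\begin{equation}\label{eq:round}
\max_aF(x_{t,a})\le U_t(x_t)+\omega\le F(x_t)+2\omega+\tfrac72\,\sigma\sqrt{\ell/n_t}.
\end{equation}

Each value of $n_t$ occurs at most once per bin. Hence at most $N$ rounds have $n_t=0$. These rounds and the $T_0$ rounds of Phase~1 cost at most $2L_f$ each. For the same reason, the $k$th smallest of the positive $n_t$, counted with multiplicity, is at least $k/N$. Thus
\[
\sum_{t:\,n_t\ge1}n_t^{-1/2}\le\sum_{k\le T}\sqrt{N/k}\le2\sqrt{NT}.
\]
Summing \eqref{eq:round} proves \eqref{eq:main}. \qed

\subsection{Choice of Parameters}\label{app:tuning}

In (b), suppose first that $T_0\le T$. Then $d\le T$, so (a) applies. The choice of $\Lambda$ gives $(1+2W)\epsilon\le\mu_0\Delta$, and hence $2T\omega\le4L_{f'}T^{2/3}$. Since $N\le(1+2W)T^{1/3}$,
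\[
2L_f(T_0+N)+3\sigma\sqrt{NT\ell}=\calO\big(d^2T^{2/3}\polylog(dTK/\delta)\big).
\]
So \eqref{eq:main} gives the stated bound.

If $T_0>T$, the trivial bound suffices. The variable $Z$ is a convex combination of the $\pm X_i$, so it is $\kappa$-sub-Gaussian by Jensen's inequality, and
\begin{equation}\label{eq:tail}
\Prob(|Z|>W)\le2(\delta/(TK))^8 .
\end{equation}
With probability at least $1-\delta$ all $TK$ values $x_{t,a}^\top\tstar$ therefore lie in $[-W,W]$, and then $R_T\le2L_fT\le2L_fT_0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Hard Instance}

Let $m=\lceil T^{1/3}\rceil\ge2$ and $h=1/(4m)$. For $j\in[m]$ let $B_j=(\frac{j-1}m,\frac jm)$, and define
\[
f_0(z)=(e^{-z^2/2}-1)\,\mathbf 1\{z<0\},\qquad
\psi_j(z)=h\sin^2(\pi mz)\,\mathbf 1\{z\in B_j\},\qquad
f_j=f_0+\psi_j .
\]
Each $f_j$ is continuously differentiable, with $|f_j|\le1$ and $|f_j'|\le1$. Direct integration gives $\E[f_0'(X)]=1/\sqrt{8\pi}$, and Lemma~\ref{lem:stein} gives $\E[\psi_j'(X)]=\E[X\psi_j(X)]\ge0$. So each $f_j$ has $\mu^*\ge1/\sqrt{8\pi}$.

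\subsection{KL Computation and Regret}

Fix a policy. Let $P_j$ and $\E_j$ denote the law of the history and its expectation under $f_j$. Let $\nu_j$ count the rounds with $x_t\in B_j$, and choose $j\in[m]$ with $\E_0[\nu_j]\le T/m$. The laws $P_0$ and $P_j$ differ only in the means of the unit-variance Gaussian rewards. The chain rule for relative entropy gives
\[
\mathrm{KL}(P_0\|P_j)=\frac12\,\E_0\sum_{t\le T}\psi_j(x_t)^2\le\frac{h^2T}{2m}=\frac{T}{32m^3}\le\frac1{32}.
\]
Pinsker's inequality states that $\sup_A|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$; see \cite[Chapter~14]{lattimore}. Since $0\le\nu_j\le T$, it yields $\E_j[\nu_j]\le T/m+T/8\le5T/8$.

Let $A_t$ be the event that some arm of round $t$ lies in the middle half of $B_j$, where $f_j\ge h/2$. The Gaussian density exceeds $0.24$ on $[0,1]$, so $P_j(A_t)\ge1-e^{-0.12K/m}\ge3/4$. Outside $B_j$ we have $f_j\le0$. The regret of round $t$ is nonnegative, so it is at least $\frac h2\big(\mathbf 1_{A_t}-\mathbf 1\{x_t\in B_j\}\big)$. Summing over $t$ and using $m\le2T^{1/3}$,
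\[
\E_j[R_T]\ge\frac h2\Big(\frac{3T}4-\frac{5T}8\Big)=\frac{T}{64m}\ge\frac{T^{2/3}}{128}.
\]
This proves the theorem. \qed

\end{document}
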